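# Conditionally optimal approximation of maximum clustering with a bounded number of nontrivial clusters, in every class of metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES, the points of a metric space are divided into clusters of prescribed sizes so as to maximize the sum of distances within clusters. We associate a number $\rho(\mathcal M)\in[\frac12,1]$ with every class $\mathcal M$ of finite metrics that is closed under scaling and under deleting and repeating points. When the number of clusters with more than one point is bounded, we give a randomized polynomial $(\rho(\mathcal M)-\varepsilon)$-approximation. The ratio $\rho(\mathcal M)+\varepsilon$ is impossible unless 3SAT with $m$ clauses has circuits of size $2^{O(m^{0.8})}$. For example, $\rho=1/\sqrt2$ for CAT(0) spaces. For any number of clusters of equal size, we improve the ratio $\frac12$ by a constant on every class that does not approximate all metrics with distances 1 and 2. On the remaining classes $\frac12$ is optimal, under the same hypothesis.

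*Keywords:* Approximation algorithms; Maximum clustering; Dispersion; Hardness of approximation

## 1. Introduction

We are given a set $V$ of $n$ vertices, metric weights $w(u,v)$, and sizes $c_1\ge\dots\ge c_p$ with sum $n$. We seek a partition of $V$ into clusters of these sizes with the largest total weight inside clusters. A cluster is *nontrivial* if it has more than one vertex. The case of one nontrivial cluster is MAXIMUM DISPERSION. In the *uniform case* all sizes are equal.

Hassin and Rubinstein [12] obtained a ratio tending to $\frac38$ as the clusters grow, and later one tending to $\frac12$ [13]. For dispersion the ratio $\frac12$ is attainable [14]. It is optimal under planted clique assumptions [1,4], although a quasi-polynomial approximation scheme exists [1]. Dispersion has polynomial approximation schemes for metrics of negative type [8] and for doubling metrics [7].

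These results treat one family of metrics at a time. We ask for the best ratio on an arbitrary family. A *class* $\mathcal M$ is a family of finite metric spaces, not all of diameter zero, that is closed under scaling and under deleting and repeating points. Repeated points are at distance zero. We define a number $\rho=\rho(\mathcal M)$ that measures how well members of $\mathcal M$ can encode graphs. For a bounded number of nontrivial clusters, the ratio $\rho-\varepsilon$ is attainable in randomized polynomial time (Theorem 1). The ratio $\rho+\varepsilon$ is not, even for dispersion (Theorem 2), under the following assumption.

**Hypothesis H.** 3SAT with $m$ clauses has no circuits of size $2^{O(m^{0.8})}$.

This is a nonuniform version of one case of Manurangsi's Almost-Exponential Time Hypothesis [18]. As in Raghavendra's theorem for constraint satisfaction [19], a failure of the algorithm supplies the gadget for the hardness proof. The exponent of our running time depends on $\mathcal M$, on $\varepsilon$ and on the number of nontrivial clusters, and we give no explicit bound on it.

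In the uniform case a random partition has ratio $\frac12$ [12]. Call $\mathcal M$ *universal* if its members come arbitrarily close to every metric with distances 1 and 2. We improve on $\frac12$ by a constant for every non-universal class and any number of clusters. Under H, no such improvement exists for a universal class (Theorem 3). Apart from this last case, we do not determine the best ratio when the number of nontrivial clusters is unbounded.

We write $opt$ for the optimal value and $w(S)$ for the total weight of the edges inside $S$. For measures $\alpha,\beta$ let
$$w(\alpha,\beta)=\sum_{u,v}\alpha(u)\beta(v)w(u,v),\qquad w[\alpha]=w(\alpha,\alpha).$$
Let $|\alpha|$ be the mass of $\alpha$, and let $\alpha(f)=\sum_v\alpha(v)f(v)$. The uniform probability measure on a set or tuple $S$ is $\bar S$, so $w(S)=\frac12|S|^2w[\bar S]$. For $|\tau|\le1$ put $\tau\oplus S=\tau+(1-|\tau|)\bar S$.

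An *$(a,b,t)$-model* of a graph $\Gamma$ consists of a space $X\in\mathcal M$ of diameter at most 1, a measure $\sigma$ on $X$ with $|\sigma|\le1$, and disjoint nonempty sets $X_g\subseteq X$, $g\in V(\Gamma)$, such that:

- **(M1)** $w(\sigma\oplus X_g,\sigma\oplus X_{g'})\ge a$ for every edge $gg'$.
- **(M2)** $w[\tau\oplus I]\le b$ for every $0\le\tau\le\sigma$ and every independent $I\subseteq\bigcup_gX_g$ with $|I|\ge t$.

Here $I$ is *independent* if there is no edge $gg'$ for which it meets both $X_g$ and $X_{g'}$. A pair $(a,b)$ with $a>0$ is *realizable* if, for some $t$, every graph has an $(a,b,t)$-model. We define
$$\rho(\mathcal M)=\inf\{b/a:\ (a,b)\text{ is realizable}\}.$$
Copies of a two-point space realize $(\frac12,\frac12)$, so $\rho\le1$.

Distances in $\mathcal M$ may be irrational. An instance is therefore a rational matrix that agrees with a member of $\mathcal M$ up to $2^{-n}$ times the diameter. This error and numerical rounding are negligible in our estimates, and we omit them.

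## 2. A $(\rho-\varepsilon)$-approximation algorithm

The algorithm first learns a distribution on tuples that resembles a sample from an optimal cluster. It then tries to turn these tuples into a model of a graph that has none. The step at which this attempt fails yields a heavy cluster.

In the four lemmas of this section all weights are at most 1 and $1/\varepsilon$ is a large integer. Constants in $O(\varepsilon)$ are absolute. For $f:V\to[0,1]$, two measures are *$f$-close* if their values of $|\tau|$, $w[\tau]$ and $\tau(f)$ differ by $O(\varepsilon)$. The first lemma is a form of weak regularity [11].

**Lemma 1.** *Let $|\sigma|\le1$.*

*(a) Given $f$, one can list in polynomial time $O_\varepsilon(1)$ measures $\tau'\le\sigma$ such that every $\tau\le\sigma$ is $f$-close to one of them.*

*(b) Let $R$ consist of $M$ independent samples from $\sigma/|\sigma|$, and fix $M^{O(1)}$ functions $f$. For large $M$, with probability at least $\frac12$, for each of these $f$ every $\tau\le|\sigma|\bar R$ is $f$-close to some $\tau'\le\sigma$.*

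**Proof.** For a symmetric kernel $e$, let $\|e\|_\sigma$ be the $\ell_4$-norm of its eigenvalues on $L^2(\sigma)$. Then $|e(\tau,\tau)|\le\|e\|_\sigma$ for $0\le\tau\le\sigma$.

The squared eigenvalues of $w$ sum to at most 1. Dropping those of modulus below $\varepsilon^2/4$ changes $w$ by at most $\varepsilon/2$ in this norm. At most $16/\varepsilon^4$ remain, and their unit eigenfunctions are bounded by $4/\varepsilon^2$. Round these functions to a fine grid. This gives a partition of $V$ into $O_\varepsilon(1)$ cells and a kernel $\tilde w=O_\varepsilon(1)$, constant on products of cells, with $\|w-\tilde w\|_\sigma\le\varepsilon$. Given $f$, refine the cells by the value of $\lfloor f/\varepsilon\rfloor$.

For (a), list the measures that are a multiple of $\sigma$ on each cell, with coefficients from a fine grid in $[0,1]$.

For (b), put $\hat\sigma=|\sigma|\bar R$. The quantity $\|e\|_\sigma^4$ is the integral of the product of $e$ around a 4-cycle. Hence $\mathbb E\|w-\tilde w\|_{\hat\sigma}^4\le\varepsilon^4+O_\varepsilon(1/M)$, and $\|w-\tilde w\|_{\hat\sigma}\le2\varepsilon$ with probability at least $\frac34$. By Hoeffding's inequality, with high probability $\hat\sigma(C)=\sigma(C)+o(1)$ for all cells $C$ of all the refinements. Let $\tau'$ be proportional to $\sigma$ on each cell, with mass $\min\{\tau(C),\sigma(C)\}$. □

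For a tuple $x$, we write $x_S$ for the coordinates in $S$ and $x_{-j}$ for all coordinates except $j$. The next lemma combines boosting, as in [21], with removal of correlations by conditioning, as in [2]. Polynomial time comes from making the progress due to a guessed vertex proportional to the cost of guessing it.

**Lemma 2.** *Fix $q$, $h$ and $0<\eta<1$. Let $O_1,\dots,O_q\subseteq V$ be unknown disjoint sets of known sizes $k_i$. Let $P_i^*$ be uniform on $O_i^h$, and let $E_i\subseteq V^h$ be given. A polynomial algorithm finds, with probability $n^{-O(1)}$, symmetric distributions $P_i$ on $V^h$ with the following properties. Here $\pi_i$ is the marginal of $P_i$ on one coordinate, and $L_i(v)=\max\{1,-\ln(k_i\pi_i(v))\}$.*

*(a) $P_i(E_i)\ge P_i^*(E_i)-\eta$.*

*(b) $\sum_v\big(\sum_ik_i\pi_i(v)-1\big)^+\le\eta\sum_ik_i$.*

*(c) With $P_i$-probability at least $1-\eta$, $\;P_i(x_1\mid x_{-1})\le e^{\eta L_i(x_1)}\pi_i(x_1)$.*

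**Proof.** Start with uniform distributions and put $\delta=\eta^2/10$. We omit the index $i$ where possible. Let $D$ be the set of tuples that violate the inequality in (c). Put $D_v=\{x:(v,x_{-1})\in D\}$ and $f(v)=P(D_v)$. The definition of $D$ gives
$$f(v)\le e^{-\eta L(v)},\qquad \pi(f)\le e^{-\eta}P(D).\tag{1}$$
Let $B=\{v:\sum_ik_i\pi_i(v)>1\}$. The *basic events* are $E$, the complement of $D$, the event $x_1\notin B$, and the events $f(x_1)\ge j\delta$ for $1\le j\le1/\delta$.

An event $A$ is *deficient* if $P^*(A)\ge P(A)+\delta$. To *boost* $A$, replace $P$ by $(1-\delta)P+\delta P(\cdot\mid A)$ and average over permutations of the coordinates. We track the sum of relative entropies $\Delta=\sum_i\mathrm{KL}(P_i^*\|P_i)$, which is initially at most $qh\ln n$. By convexity, the averaging does not increase it.

Suppose $A$ is deficient, and put $y=P(A)$ and $y'=y+\delta(1-y)$. Since $P^*(A)\ge y'$, boosting lowers $\Delta$ by at least
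$$y'\ln\frac{y'}y+(1-y')\ln\frac{1-y'}{1-y}\ \ge\ \max\{2\delta^4,\ \delta\ln(1/y)-\ln2\}.$$
By (1), there is a constant $\gamma>0$ such that the decrease is at least $\gamma$, and at least $\gamma L(v)$ when $A=D_v$.

Call a state *final* if, for each $i$, no basic event is deficient and $D_v$ is deficient for fewer than $\delta k_i$ vertices $v\in O_i$. A final state satisfies (a). It satisfies (b) because
$$\sum_ik_i\pi_i(B)\le\sum_i(|O_i\cap B|+\delta k_i)\le|B|+\delta\sum_ik_i .$$
It also satisfies
$$P(D)\le P^*(D)+\delta\le\bar O(f)+3\delta\le\pi(f)+5\delta\le e^{-\eta}P(D)+5\delta,$$
which gives (c).

In each round the algorithm picks $i$ uniformly and takes one of three equally likely actions: it stops, it boosts a random basic event, or it draws $v$ from $\pi_i$ and boosts $D_v$. Empty events are skipped, and the run is cut off after $1+qh\ln n/\gamma$ rounds.

We claim that, for a large constant $K$, from any state it stops in a final state after at most $\Delta/\gamma$ boosts with probability at least $\frac13e^{-K\Delta}$. Use induction on $\lfloor\Delta/\gamma\rfloor$. The claim is clear in a final state. A deficient basic event is chosen with constant probability, and the gain of $e^{K\gamma}$ compensates for this. In the remaining case $D_v$ is deficient for at least $\delta k_i$ vertices. Since $\pi_i(v)\ge e^{-L_i(v)}/k_i$, summing over them gives
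$$\sum_v\frac{\pi_i(v)}{3q}\,e^{K\gamma L_i(v)}\ge\frac{\delta}{3q}\,e^{K\gamma-1}\ge1.$$
This proves the claim and the lemma. □

Now consider one distribution $P$ satisfying (c), with its $\pi$, $L$ and $k$. Put $\lambda=\eta^{-1/2}$. A vertex is *light* if $L(v)>\lambda$, and *heavy* otherwise. For the rest of this section, $o(1)$ refers to $\eta\to0$ with all other constants fixed, uniformly over instances. *Almost always* means with probability $1-o(1)$.

For a given coordinate $j$, write $A\lesssim B$ if almost always $A\le e^{o(1)L(x_j)}B$. A distribution $Q$ on $V^h$ is *flat on* a set $J$ of coordinates if, for each $j\in J$, the vertex $x_j$ is always light and $Q(x_j\mid x_{-j})\lesssim\pi(x_j)$. For $I\subseteq J$ and $S=\{1,\dots,h\}\setminus I$, define
$$Q^I(x)=Q(x_S)\prod_{j\in I}Q(x_j\mid x_S).$$
For each $j\in I$, the pair $(x_S,x_j)$ has the same law under $Q$ and $Q^I$.

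**Lemma 3.** *Flatness on $J$ is preserved by conditioning on an event of probability $\Omega(1)$ and by passing to $Q^I$. Moreover, conditioning $P$ on an event of probability $\Omega(1)$ on which the coordinates in $J$ are light gives a distribution that is flat on $J$.*

**Proof.** Let $j\in J$ and $j\notin T$. For any probability kernel $K$, the ratio $K(x_j\mid x_T)/Q(x_j\mid x_T)$ has mean at most 1 under $Q$. It is therefore almost always at most $\lambda$, which is $e^{o(1)L(x_j)}$ for light $x_j$. Two consequences follow for flat $Q$. Every kernel satisfies $K(x_j\mid x_{-j})\lesssim\pi(x_j)$, and
$$\pi(x_j)\lesssim Q(x_j\mid x_T)\lesssim\pi(x_j).\tag{2}$$

Let $Q'=Q(\cdot\mid A)$ with $Q(A)=\Omega(1)$. Apply the first consequence to the kernel $Q'(x_j\mid x_{-j})$. What holds almost always under $Q$ does so under $Q'$, so $Q'$ is flat. The same argument applies to $P$.

Under $Q^I$, the coordinates in $I$ are covered by (2). Let $j\in J\setminus I$ and $T=S\setminus\{j\}$. For $l\in I$, (2) gives
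$$Q(x_l\mid x_S)=Q(x_l\mid x_T)\,\frac{Q(x_j\mid x_T,x_l)}{Q(x_j\mid x_T)}\lesssim Q(x_l\mid x_T).$$
This relation involves only $(x_S,x_l)$, so it also holds under $Q^I$. Thus $Q^I(x)\lesssim\pi(x_j)Z(x_{-j})$, where $Z(x_{-j})=Q(x_T)\prod_{l\in I}Q(x_l\mid x_T)$. Since $Z$ is a probability distribution, almost always $Z(x_{-j})\le\lambda Q^I(x_{-j})$. Hence $Q^I(x_j\mid x_{-j})\lesssim\pi(x_j)$. □

Fix a graph $\Gamma$ and let $h=m|V(\Gamma)|$. We view a tuple as consisting of groups $x_g$, $g\in V(\Gamma)$, of $m$ coordinates each.

**Lemma 4.** *Let $V\in\mathcal M$ and $b\le a$, and suppose that $\Gamma$ has no $(a,b,\varepsilon^{-3})$-model. Take $m$ sufficiently large and then $\eta$ sufficiently small. Suppose that $P$ is symmetric, satisfies Lemma 2(c), and gives probability at least $\frac34$ to*
$$E=\{x:\ w(\bar x_g,\bar x_{g'})\ge a+8\varepsilon\text{ for all }g\ne g'\}.$$
*Then one can find in polynomial time a measure $\nu$ with*
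$$|\nu|\le1,\qquad \nu(v)\le\pi(v)+o(1)/k\ \text{ for all }v,\qquad w[\nu]\ge b-O(\varepsilon).$$

**Proof.** Let $\sigma$ be the restriction of $\pi$ to the heavy vertices. The algorithm is summarized in Fig. 1.

*The starting distribution.* Let $\xi_j$ be the unit mass at $x_j$ if $x_j$ is heavy, and zero otherwise, minus $\sigma$. On the tuples with $x_j$ heavy, the measures $P(x)$ and $\pi(x_j)P(x_{-j})$ have equal mass. Outside a set of $P$-probability $\eta$, the first is at most $e^{\eta\lambda}=1+o(1)$ times the second. So their $\ell_1$-distance is $o(1)$. Equivalently, $\mathbb E[\xi_j\mid x_{-j}]$ has expected $\ell_1$-norm $o(1)$.

Let $\xi_g$ be the average of the $\xi_j$ over group $g$. If $f:V\to[0,2]$ is determined by the coordinates outside this group, then expanding the square gives
$$\mathbb E\,\xi_g(f)^2\le4/m+o(1).\tag{3}$$
Let $\phi_g$ be the light part of $\bar x_g$, so that $\bar x_g=\sigma+\phi_g+\xi_g$. For $g\neq g'$,
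$$w(\bar x_g,\bar x_{g'})-w(\sigma+\phi_g,\sigma+\phi_{g'})=w(\xi_g,\bar x_{g'})+w(\sigma+\phi_g,\xi_{g'}).$$
Apply (3) to both terms on the right and to $f=1$. For large $m$, with probability at least $\frac12$, all $g\ne g'$ satisfy
$$w(\sigma+\phi_g,\sigma+\phi_{g'})\ge a+6\varepsilon,\qquad\big||\sigma|+|\phi_g|-1\big|\le\varepsilon.\tag{4}$$

If $|\sigma|\ge1-\varepsilon$, then (4) shows that $\nu=\sigma$ will do. Otherwise let $X_g$ consist of new copies of the light coordinates of $x_g$. Under (4) these sets are nonempty and satisfy (M1) with $a+3\varepsilon$ in place of $a$.

The *pattern* of $x$ records the set $J$ of its light coordinates, and all the numbers $w(x_j,x_l)$ and $w(x_j,\sigma)$ rounded down to multiples of $\varepsilon$. The number of patterns is bounded independently of $\eta$. Let $Q$ be $P$ conditioned on the most likely pattern among those of tuples satisfying (4).

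We maintain two properties. First, $Q$ is flat on $J$. Second, it is supported on one pattern, which differs from the starting pattern only in entries $w(x_j,x_l)$ whose groups are not adjacent in $\Gamma$. These entries do not occur in (M1), and the rounding accounts for at most $3\varepsilon$. Hence every tuple in the support satisfies (M1).

*One step.* Since $\Gamma$ has no model, every $x$ in the support violates (M2). So there are an independent set $I_0\subseteq J$ with $|I_0|\ge\varepsilon^{-3}$ and a measure $\tau_0\le\sigma$ with $w[\tau_0\oplus x_{I_0}]>b$. By sampling, there is a sequence $Z$ of $\varepsilon^{-2}$ members of $I_0$ such that
$$\sum_v\sigma(v)\,|w(v,\bar x_Z)-w(v,\bar x_{I_0})|\le\varepsilon .$$
Put $I=I_0\setminus Z$ and apply Lemma 1(a) to $f=w(\cdot,\bar x_Z)$. Some member $\tau$ of the list satisfies
$$w[\tau\oplus x_I]=w[\tau]+2(1-|\tau|)w(\tau,\bar x_I)+(1-|\tau|)^2w[\bar x_I]\ \ge\ b-O(\varepsilon).\tag{5}$$
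There are boundedly many choices of $I$, $Z$ and the position of $\tau$ in the list. One choice therefore satisfies (5) with probability $\Omega(1)$. Fix it, and condition $Q$ on (5). Note that $\tau$ is a function of $x_S$, where $S$ is the complement of $I$.

Passing to $Q^I$ changes only pattern entries with both coordinates in $I$. Suppose that their sum decreases with probability at least $\varepsilon$. Then replace $Q$ by $Q^I$ conditioned on the most likely pattern with a smaller sum, and repeat. Since $I$ is independent, the second property is preserved. There are at most $h^2/\varepsilon$ repetitions, so Lemma 3 preserves the first.

*The last step.* Eventually the sum decreases with probability less than $\varepsilon$. The first two terms in (5) have the same mean under $Q$ and $Q^I$, and the mean of the third drops by at most $2\varepsilon$. Let $\phi$ be the average over $j\in I$ of the law of $x_j$ given $x_S$. Under $Q^I$ these coordinates are conditionally independent, so $\mathbb E[w[\bar x_I]\mid x_S]\le w[\phi]$. Hence $\nu=\tau+(1-|\tau|)\phi$ satisfies $\mathbb E\,w[\nu]\ge b-O(\varepsilon)$.

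By (2), almost always
$$Q(x_j\mid x_S)\le e^{-(1-o(1))L(x_j)}/k\le e^{-\lambda/2}/k .$$
Delete all larger atoms from the conditional laws. The expected loss is $o(1)$, and now $\nu(v)\le\sigma(v)+e^{-\lambda/2}/k$. Return $\nu$ for the best value of $x_S$. All distributions have at most $n^h$ atoms, so every step can be done by enumeration. □

```
Resample
  input: a graph Γ and a distribution P as in Lemma 4.
  returns: a measure ν.
  begin
    if |σ| ≥ 1 − ε then return σ.
    Q := P conditioned on the starting pattern.
    repeat
      Choose I and τ, and condition Q on (5).
      if Q^I lowers the rounded weight inside I with probability ≥ ε
        then Q := Q^I conditioned on the most likely such pattern
        else return the best truncated measure τ + (1 − |τ|)φ.
  end Resample
```
Fig. 1. Algorithm Resample.

**Theorem 1.** *For every class $\mathcal M$, integer $q$ and $\varepsilon>0$, there is a randomized polynomial algorithm with the following guarantee. On instances from $\mathcal M$ with at most $q$ nontrivial clusters, it returns with high probability a solution of weight at least $(\rho(\mathcal M)-\varepsilon)\,opt$.*

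**Proof.** It suffices to obtain the ratio $\rho-O(\varepsilon)$. Put $k=c_1$. If $k$ is bounded we use enumeration, so assume that it is large.

*Bounded weights.* Suppose first that the diameter is 1. Let $O_i$ be at most $q$ disjoint sets of known sizes $k_i\in[\varepsilon k/q,k]$, and let $\varepsilon'=\varepsilon^2/q$. We find disjoint sets $S_i$ with $|S_i|\le k_i$ and
$$\mathbb E\sum_iw(S_i)\ge\rho\sum_iw(O_i)-O(\varepsilon^2k^2).\tag{6}$$

Guess a multiple $a_i$ of $\varepsilon'$ with $9\varepsilon'\le w[\bar O_i]-a_i\le10\varepsilon'$, and put $b_i=\rho a_i-\varepsilon'$. Ignore the indices with $b_i\le0$. For the others, $(a_i,b_i)$ is not realizable, so some graph has no $(a_i,b_i,\varepsilon'^{-3})$-model. Models restrict to induced subgraphs. Hence the disjoint union of these graphs, over the finitely many possible $a_i$, is one fixed graph $\Gamma$ that serves for all of them.

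Define $E_i$ as in Lemma 4, with $\varepsilon'$ for $\varepsilon$. For large $m$, Chebyshev's inequality gives $P_i^*(E_i)\ge0.9$. Run the algorithm of Lemma 2 and suppose that it succeeds. Lemma 4 then gives measures $\nu_i$ with $w[\nu_i]\ge\rho\,w[\bar O_i]-O(\varepsilon')$.

By Lemma 2(b) and the lower bound on $k_i$, we can ensure $\sum_ik_i\nu_i(v)\le1$ for all $v$ by dividing the measures by $1+o(1)$ and removing mass $o(1)$. Independently for each $v$, place $v$ in $S_i$ with probability $k_i\nu_i(v)$. Then $\mathbb E\,w(S_i)=\frac12k_i^2w[\nu_i]$. Trimming $S_i$ to at most $k_i$ vertices costs $O(k^{3/2})$ in expectation. This proves (6).

*General weights.* Let $O_1,\dots,O_p$ be optimal and put $r=opt/k^2$. By [12, Lemma 2], a cluster of size $k$ that contains a matching with $j$ edges and weight $W$ has weight at least $(k-j)W$. So every matching with at most $k/2$ edges has weight at most $2rk$. The edges inside a set $S$ are covered by $|S|$ matchings, and therefore
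$$w(S)\le2rk|S|\qquad\text{if }|S|\le k.\tag{7}$$

Choose $z\in O_1$ with $\sum_{u\in O_1}w(z,u)\le2rk$. If $|T|\le k/2$, then matching $T\setminus O_1$ into $O_1\setminus T$ shows that $\sum_{v\in T}w(z,v)\le4rk$. Consequently this sum is at most $12rk$ whenever $|T|\le k$. Also, the set $F=\{v:w(z,v)>r/\varepsilon\}$ has fewer than $4\varepsilon k$ vertices.

Put $\Lambda=k\sum_{v\in F}w(z,v)$. The triangle inequality through $z$ gives
$$opt\le\sum_iw(O_i\setminus F)+\Lambda+48\varepsilon\,opt .$$
It also shows that, in any cluster of size $k$ containing $F$, the edges between $F$ and the other vertices weigh at least $(1-4\varepsilon)\Lambda-48\varepsilon\,opt$.

Guess $F$, which is the complement of a ball, and the sizes $k_i=|O_i\setminus F|$ for the nontrivial clusters. By (7), ignoring those with $k_i<\varepsilon k/q$ loses at most $2\varepsilon\,opt$. The space $V\setminus F$ has diameter at most $2r/\varepsilon$. After scaling, (6) applies to it with error $O(\varepsilon)\,opt$.

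Trim $S_1$ at random to at most $k-|F|$ vertices, which loses an $O(\varepsilon)$ fraction of its weight in expectation. Add $F$ to it and complete all clusters arbitrarily. The expected weight is at least $(\rho-O(\varepsilon))\,opt$. Try all guesses, repeat $n^{O(1)}$ times, and keep the best solution. □

## 3. A matching lower bound

We use the following result of Manurangsi [18, Theorem 7], applied after Dinur's PCP theorem [10]. A 3SAT formula with $m$ clauses is transformed in polynomial time into one with $s\le m\,\mathrm{polylog}\,m$ variables, each occurring in $O(1)$ clauses. We may assume that $s$ is large. Put $\ell=\lceil s^{0.76}\rceil$ and $\kappa=\binom s\ell$.

The vertices of a graph $G$ are the assignments to $\ell$ variables. Two are adjacent if they are consistent and together satisfy every clause all of whose variables they assign. The $2^\ell$ assignments to one set of variables form a *row*. If the original formula is satisfiable, then $G$ has a clique with one vertex in each of the $\kappa$ rows. Otherwise every $\kappa$ vertices induce a subgraph of density $2^{-\Omega(\ell^4/s^3)}=o(1)$.

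**Theorem 2.** *Assume H. For every class $\mathcal M$ and $\varepsilon_0>0$, no randomized polynomial algorithm has ratio $\rho(\mathcal M)+\varepsilon_0$ on $\mathcal M$, even with one nontrivial cluster.*

**Proof.** We may assume $\rho+\varepsilon_0\le1$. Take a realizable pair $(a,b)$, with its $t$, such that $b/a<\rho+\varepsilon_0$. Let $\varepsilon$ be sufficiently small, and increase $t$ to at least $1/\varepsilon$.

Label each vertex of $G$ by its assignment and by the $O(\ell)$ clauses that contain its variables. The labels determine adjacency. So $G$ is an induced subgraph of a graph $\Gamma$ on all possible labels. This graph depends only on $s$ and has $N=2^{O(\ell\log s)}$ vertices.

Fix an $(a,b,t)$-model of $\Gamma$ and put $\theta=1-|\sigma|$. By (M2), $w[\sigma]\le b$, so (M1) gives $\theta\ge(a-b)/2$. If $|\sigma|<\varepsilon$, replace $\sigma$ by zero. This preserves (M2) and lowers $a$ by $O(\varepsilon)$.

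Draw $N$ independent samples $Y_g$ from each $X_g$. Draw $M=\lfloor\kappa N(1-\theta)/\theta\rfloor$ independent samples $R$ from $\sigma/|\sigma|$, and put $\hat\sigma=|\sigma|\bar R$. (If $\sigma=0$, then $R$ is empty and $\hat\sigma=0$.) By the bounded differences inequality and Lemma 1(b), we can fix the samples so that:

- (M1) holds up to $\varepsilon$ for $\hat\sigma$ and the sets $Y_g$;
- $w[\tau\oplus I]\le b+O(\varepsilon)$ whenever $\tau\le\hat\sigma$ and $I$ consists of $t$ points from sets $Y_g$ with distinct, pairwise nonadjacent indices.

The distances among these $N^{O(1)}$ points, for each possible $s$, are built into the circuit.

Given a formula, form the instance $R\cup\bigcup_{g\in V(G)}Y_g$, with one nontrivial cluster of size $k=M+\kappa N$. It belongs to $\mathcal M$. If the formula is satisfiable, then $R$ and the sets $Y_g$ of the clique form a cluster $S$ with $w[\bar S]\ge a-O(\varepsilon)$.

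Suppose that it is unsatisfiable, and let $|S|=k$. Write $\bar S=\tau+(1-|\tau|)\phi$, where $\tau\le\hat\sigma$ and $\phi$ is uniform on $S\setminus R$. Since $|S\setminus R|\ge\kappa N$, the projection of $\phi$ to $V(G)$ has atoms of mass at most $1/\kappa$. It is thus a mixture of uniform distributions on $\kappa$-sets. The union of two $\kappa$-sets has density $o(1)$, so two independent draws are equal or adjacent with probability $o(1)$. If $I$ consists of $t$ independent draws from $\phi$, then
$$w[\bar S]\le\mathbb E\,w[\tau\oplus I]+1/t\le b+O(\varepsilon).$$

An algorithm with ratio $\rho+\varepsilon_0$ distinguishes the two cases. Amplifying its success probability and fixing its random bits gives circuits of size $\mathrm{poly}(m,N)=2^{O(m^{0.8})}$, contrary to H. □

## 4. The uniform case

We first identify the classes with $\rho=\frac12$.

**Lemma 5.** *Let $(a,b)$ be realizable and $b'>b$. For every graph $H$ there are probability measures $\nu_g$, $g\in V(H)$, on a member of $\mathcal M$ of diameter at most 1, with $w(\nu_g,\nu_{g'})\ge a$ on edges and $w(\nu_g,\nu_{g'})\le b'$ on non-edges.*

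**Proof.** In a model of a graph $\Gamma$ put $\nu_g=\sigma\oplus X_g$. Call a non-edge *low* if $w(\nu_g,\nu_{g'})\le b'$. Given $j\ge t$ pairwise nonadjacent vertices, apply (M2) with $\tau=\sigma$ to one random point from each $X_g$. The average of $w(\nu_g,\nu_{g'})$ over their pairs is at most $bj/(j-1)$. For large $j$, one of the pairs is therefore low.

Add $j$ isolated vertices to $H$. By the induced Ramsey theorem [9], applied to complements, we can choose $\Gamma$ so that every 2-coloring of its non-edges has an induced copy of this graph whose non-edges all have one color. For our coloring, all these non-edges are low. □

**Lemma 6.** *$\rho(\mathcal M)\ge\frac12$, with equality if and only if $\mathcal M$ is universal.*

**Proof.** Apply Lemma 5 to an edge and an isolated vertex. The triangle inequality gives $a\le2b'$, so $\rho\ge\frac12$. For a universal class, models with $\sigma=0$ and one-point sets $X_g$ give $\rho\le\frac12$.

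Suppose $\rho=\frac12$, and let $H$ be a graph. Extend each vertex $g$ to a triangle $T_g$ using two new vertices, and add an isolated triangle $T_0$. Apply Lemma 5 with $b'\le(\frac12+\gamma)a$, and draw one point from each measure independently. Let $\Sigma$ be the sum of the nonnegative quantities $w(u,y)+w(v,y)-w(u,v)$, over all edges $uv$ and vertices $y$ adjacent to neither end. Then $\mathbb E\Sigma=O_H(\gamma a)$, while a fixed edge outside $T_0$ has expected weight at least $a$. So in some outcome, after scaling, this edge has weight 2 and $\Sigma=O_H(\gamma)$.

The following equalities hold up to $O(\Sigma)$. If $y$ has no neighbor in a triangle $uvv'$, then
$$w(u,y)=\tfrac12\big(w(u,v)+w(u,v')-w(v,v')\big).\tag{8}$$
Apply (8) to both $T_0$ and $T_g$. For $u\notin T_0$ and $y\in T_0$, it shows that $w(u,y)$ depends on neither $u$ nor $y$. Every edge outside $T_0$ has twice this weight, and hence has weight 2. By (8), every non-edge of $H$ has weight 1. Letting $\gamma\to0$ proves universality. □

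**Theorem 3.** *Consider the uniform case, with the cluster size part of the input. If $\mathcal M$ is not universal, a randomized polynomial algorithm has ratio $\frac12+\gamma$ on $\mathcal M$ for some $\gamma=\gamma(\mathcal M)>0$. If $\mathcal M$ is universal and H holds, there is no such algorithm for any constant $\gamma>0$.*

**Proof.** *The algorithm.* By Lemma 6 we can fix $0<\alpha<\rho-\frac12$. Put $\beta=\alpha/16$. If $p\le1/\beta$, use Theorem 1. Otherwise, scale so that the edges inside optimal clusters have average weight 2. We find a partition with average at least $1+\beta^2$.

Put $r_u=w(u,\bar V)$. Averaging the triangle inequality gives $w(u,v)\le r_u+r_v$ and $r_u\ge1$. A random uniform partition of a set $Y$ has expected average edge weight at least $w[\bar Y]$, and it can be derandomized [12]. So we may assume $w[\bar V]\le1+\beta^2$.

The set $U=\{u:r_u\le1+\beta\}$ then misses at most $\beta n$ vertices. We guess it among the $n$ initial segments of the order by $r_u$. Use Theorem 1, with ratio $\frac12+\alpha$, to extract clusters from $U$ one at a time until at least $\beta n$ vertices are used.

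Before each extraction, the set $A$ of vertices that are used or outside $U$ has size at most $2\beta n$. For a random optimal edge $uv$,
$$\mathbb E\big[(r_u+r_v)(1_A(u)+1_A(v))\big]\le4(2\beta+\beta^2)\le\alpha .$$
Hence some optimal cluster, with its vertices in $A$ replaced by available ones, has average edge weight at least $2-\alpha$. The extracted cluster has average at least $(\frac12+\alpha)(2-\alpha)\ge1+\alpha$.

Let $\beta'n$ vertices be used in all, so that $\beta\le\beta'\le2\beta$, and let $Y$ be the rest. The used vertices lie in $U$, so
$$(1-\beta')^2w[\bar Y]\ge1-2\beta'(1+\beta).$$
Partitioning $Y$ as above gives an overall average of at least
$$\beta'(1+\alpha)+(1-\beta')w[\bar Y]\ \ge\ 1+\beta'(\alpha-2\beta'-4\beta)\ \ge\ 1+\beta^2 .$$

*The lower bound.* We adapt the shifting construction of Khanna, Linial and Safra [15] to the graph $G$ of Section 3. Identify $V(G)$ with a subset of a prime field $\mathbb F$ of size $O(|V(G)|)$, and put $T(v)=(v,v^2,v^3,v^4)$. By Newton's identities, a sum of four values of $T$ determines the multiset of arguments.

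The vertices of a graph $G'$ are the pairs consisting of a row and an element of $\mathbb F^4$. For each $y\in\mathbb F^4$, place a copy of $G$ on the vertices $(\mathrm{row}(v),T(v)+y)$. Each edge of $G'$ comes from a unique edge of a unique copy. If the formula is satisfiable, the copies of the clique partition $G'$ into $\kappa$-cliques.

Suppose that it is unsatisfiable and that some $\kappa$-set of $G'$ spans $\Omega(\kappa^2)$ edges. This set contains $\Omega(\kappa^4)$ cycles of length four. A vertex has at most $4^\ell=o(\kappa)$ neighbors in each row, so all but $o(\kappa^4)$ of these cycles meet four rows.

Let the consecutive edges of such a cycle come from the edges $u_iv_i$ of $G$. Then $\sum T(u_i)=\sum T(v_i)$. Since the rows are distinct, $v_i=u_{i+1}$, and the cycle lies in one copy. Some edge is in $\Omega(\kappa^2)$ such cycles. Its copy thus has $\Omega(\kappa^2)$ edges on at most $\kappa$ vertices, a contradiction.

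Give weight 2 to the edges of $G'$ and weight 1 to the other pairs, and let the cluster size be $\kappa$. By universality this is an instance from $\mathcal M$. The optimal average edge weight is 2 in the first case and $1+o(1)$ in the second. The instance has size $2^{O(m^{0.8})}$, so a ratio $\frac12+\gamma$ would contradict H. □

## 5. Some examples

The following bound is convenient for computing $\rho$. Say that $\mathcal M$ *separates* $(\alpha,\beta)$ if every bipartite graph can be placed in a member of diameter at most 1 so that edges have weight at least $\alpha$, and nonadjacent pairs from opposite sides have weight at most $\beta$.

**Lemma 7.** *For every $\rho'>\rho(\mathcal M)$, the class separates some pair with $\beta<\rho'\alpha$.*

**Proof.** Choose $a,b'$ as in Lemma 5 and $\varepsilon>0$ with $b'+2\varepsilon<\rho'(a-2\varepsilon)$. Apply that lemma to a large random bipartite graph, and draw $m$ points from each measure. Color each pair of vertices from opposite sides by its $m\times m$ distance matrix, rounded down to multiples of $\varepsilon$.

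A color is *high* if its mean entry is at least $a-2\varepsilon$, and *low* if its mean entry is at most $b'+\varepsilon$. For a large constant $m$, some draw makes all edges high and all non-edges low, apart from 1% of the pairs.

Apply the multicolor regularity lemma [16]. The random graph has density close to $\frac12$ between any two parts from opposite sides. So some regular pair has a high color $W$ and a low color $W'$ whose densities are bounded below independently of the regularity parameter. By the counting lemma, any prescribed bipartite graph occurs there with color $W$ on edges and $W'$ on non-edges.

Comparing means, some entry satisfies $W'_{ij}+\varepsilon<\rho'W_{ij}$. Keep the $i$th point of each vertex on one side and the $j$th on the other. There are finitely many possible pairs $(W_{ij},W'_{ij}+\varepsilon)$, so one of them serves for all bipartite graphs. □

**Example 1.** *For finite subsets of CAT(0) spaces, $\rho=1/\sqrt2$.*

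Given a graph, glue together the Euclidean orthants spanned by its independent sets. The result is CAT(0) by Gromov's flag criterion [5]. The unit points on two axes are at distance 2 for an edge and $\sqrt2$ for a non-edge. Hence $\rho\le1/\sqrt2$.

Conversely, suppose that $(\alpha,\beta)$ is separated, and apply this to a perfect matching $x_1y_1,\dots,x_Ny_N$. In the completion of the space, the barycenter $z$ of the $x_j$ satisfies the variance inequality [20]:
$$w(y,z)^2+\frac1N\sum_jw(z,x_j)^2\le\frac1N\sum_jw(y,x_j)^2\qquad\text{for all }y.$$
Let $x_i$ be nearest to $z$. Then
$$\alpha^2\le2w(y_i,z)^2+2w(z,x_i)^2\le2(\beta^2+1/N).$$
So $\alpha\le\sqrt2\beta$, and Lemma 7 gives $\rho\ge1/\sqrt2$.

The same value holds for the spaces of phylogenetic trees of [3], with an unbounded number of leaves. They are CAT(0) spaces of the above form, and every graph is the incompatibility graph of a family of splits.

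**Example 2.** *For finite subsets of $L_r$, with $1\le r<\infty$ fixed, $\rho=1$.*

Otherwise Lemma 7 gives a separated pair with $\beta<\alpha$. Passing to an ultrapower, which is again an $L_r$ space, we get bounded sequences with $\|x_i-y_j\|\ge\alpha$ for $i<j$ and $\|x_i-y_j\|\le\beta$ for $i\ge j$. This contradicts the theorem of Krivine and Maurey [17] that the two iterated ultrafilter limits of $\|x_i-y_j\|$ agree in $L_r$. Thus Theorem 1 gives a randomized approximation scheme for a bounded number of nontrivial clusters, also for $r>2$, where negative type fails.

**Example 3.** Lemma 7 does not determine $\rho$ in general. Consider the class generated by the metrics with weight 2 on the edges of a bipartite graph and weight 1 elsewhere. It separates $(1,\frac12)$. It is not universal, since it cannot approximate the metric of a triangle together with an isolated vertex. Hence $\rho>\frac12$ by Lemma 6.
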